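# No Gaussian Mixtures and No Latent Heat in Ferromagnets with Strictly Ellis–Monroe Spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deb (2025) proved that conditionally centered sums in dependent random fields converge to Gaussian scale mixtures, and found a non-degenerate mixture in an antiferromagnet. We ask whether a mixture can occur in a ferromagnet. The answer depends on the single-spin law. If that law has positive fourth cumulant, a mixture can occur. If it satisfies a strict form of the moment condition of Ellis and Monroe, none occurs, for any interaction matrix with bounded row sums and at any temperature. For three-valued (Blume–Capel) spins that are nonzero with prior probability $p$, the two results meet at $p=1/3$. The main step is to show that the second class of ferromagnets has no latent heat. This class contains spin laws without the Lee–Yang property, which cannot be built from two-valued ferromagnets. As a by-product, the Blume–Capel transition on $\mathbb Z^d$, $d\ge3$, is continuous for every $p>1/3$. The proof rests on the stability of the GHS inequality under a weak repulsion between four replicas.

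**MSC2020:** 82B20, 82B26, 60F05. **Keywords:** Blume–Capel model, conditional centering, Gaussian scale mixtures, GHS inequality, pseudolikelihood.

## 1. Introduction

Markov random fields on large networks are commonly fitted by pseudolikelihood [3, 6], because their normalizing constants are out of reach. The score of this method is a sum of terms, each centered by its mean given all the other variables. Limit theorems for such sums were proved on lattices by Comets and Janžura [7], and for sparse and dense interactions alike by Deb [8]. Both normalize by a random variance. Deb showed that this randomness can survive in the limit, so that the estimator is not asymptotically normal. This paper studies when that happens.

Let $\varrho$ be an even probability measure on $[-1,1]$ whose support contains $\pm1$, and put $\Xi(y)=\log\int e^{ys}\varrho(ds)$. For a symmetric matrix $J$ with zero diagonal and a vector $B$, both depending on $N$, let
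$$
\mathbb P_N(d\sigma)=\frac{e^{H(\sigma)}}{Z}\prod_{i=1}^N\varrho(d\sigma_i),\qquad H(\sigma)=\frac12\sum_{i,j}J_{ij}\sigma_i\sigma_j+\sum_iB_i\sigma_i. \tag{1.1}
$$
We call $H$ the energy and $y_i=B_i+\sum_jJ_{ij}\sigma_j$ the local field at $i$. Let $t_i=\mathbb E[g(\sigma_i)\mid\sigma_j,\,j\ne i]$, and let $t_j^i$ be $t_j$ evaluated with $\sigma_i$ replaced by $0$. For uniformly bounded weights $c_i$, the objects of [8] are
$$
T_N=\frac1{\sqrt N}\sum_ic_i(g(\sigma_i)-t_i),
$$
$$
U_N=\frac1N\sum_ic_i^2(g(\sigma_i)^2-t_i^2),\qquad V_N=\frac1N\sum_{i,j}c_ic_j(g(\sigma_i)-t_i)(t_j^i-t_j).
$$
Suppose $J$ has bounded absolute row sums. By Theorem 2.2 and Section 5.1 of [8], along any subsequence on which $(U_N,V_N)$ converges in law to $(P_1,P_2)$,
$$
T_N\xrightarrow{w}\sqrt{P_1+P_2}\,\mathsf Z, \tag{1.2}
$$
where $\mathsf Z$ is an independent standard normal variable.

The example in [8, Section 5.1.3] with random $P_1+P_2$ has negative couplings. We ask:

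> *Can the scale in (1.2) be random when all couplings and fields are nonnegative?*

Uniqueness of the phase cannot settle this. A ferromagnet may have many macroscopic states, and even the absolute value of its magnetization need not concentrate.

We reduce the question to the absence of latent heat, meaning differentiability of the limiting free energy in the temperature. Following Lebowitz [17], this property was proved for $\pm1$ spins on $\mathbb Z^d$ below the critical temperature [4] and at it [1], and then on all amenable transitive graphs [21]. Hutchcroft [16] proved continuity of the transition on nonamenable groups. For locally tree-like graphs, continuity of the energy is a hypothesis of the main theorems of [2].

The arguments of [1, 16, 21] use random currents. Their extensions to $\varphi^4$ spins [15] and to Blume–Capel spins [14] write each spin as a sum of ferromagnetically coupled $\pm1$ spins, in the manner of [22]. This is impossible when $\int e^{zs}\varrho(ds)$ has zeros off the imaginary axis. The boundary between mixture and no mixture lies among such laws, so a different method is needed.

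### 1.1 Main contributions

1. **The spin law decides.**
   - Under a strict version of the Ellis–Monroe condition [9], no ferromagnet produces a mixture (Theorem 2.1).
   - If $\varrho$ has positive fourth cumulant, some ferromagnet does (Theorem 2.4).
2. **Mixtures and latent heat.**
   - For every $\varrho$, a mixture in a ferromagnet requires macroscopic fluctuations of the energy (Theorem 2.2).
   - Under the strict Ellis–Monroe condition there is no latent heat, whatever the geometry (Theorem 2.3). This is the main step.
3. **Consequences for pseudolikelihood.**
   - The estimators have Gaussian limits with a deterministic sandwich variance, including at critical points (Proposition 3.1).
4. **Applications to the Blume–Capel model.**
   - The threshold for both mixtures and latent heat is $p=1/3$ (Corollary 5.1).
   - The lattice transition is continuous for $p>1/3$ and $d\ge3$ (Theorem 5.2). The reduction to $\pm1$ spins in [14] covers $p\ge1/2$.

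### 1.2 Organization

Section 2 states the main results, and Section 3 treats pseudolikelihood. Section 4 gives spin laws that satisfy our condition. Section 5 contains applications, and Section 6 outlines the argument. All proofs are in the Appendix.

## 2. Main result

**Assumption 2.1** (Ferromagnet with bounded row sums). All $J_{ij}$ and $B_i$ are nonnegative, and $B_i+\sum_jJ_{ij}\le\kappa$ for all $i$ and $N$.

For $s\in\mathbb R^4$ define $\omega=Os$ by
$$
\omega_k=\tfrac12(s_1+s_2+s_3+s_4)-s_k,\qquad k=1,\dots,4.
$$
The matrix $O$ is symmetric and orthogonal. For a multi-index $n$, write $\omega^n=\prod_k\omega_k^{n_k}$.

**Assumption 2.2** (Strict Ellis–Monroe condition). There is $C_\varrho\ge1$ such that, for $s\sim\varrho^{\otimes4}$ and every $n$ with four odd entries,
$$
\mathbb E|\omega^n|\le C_\varrho\,\mathbb E\,\omega^n .
$$

Ellis and Monroe [9] derived the GHS inequality from the weaker condition $\mathbb E\,\omega^n\ge0$. In particular, Assumption 2.2 implies the condition $\Xi'''\le0$ on $[0,\infty)$ used in [8]. For $n=(1,1,1,1)$ one has $\mathbb E\,\omega^n=-\Xi''''(0)/4$, so the first inequality in the list is a negative-kurtosis condition.

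Throughout, $g\in C^3[-1,1]$ is even or odd, and $d_{\rm BL}$ is the bounded Lipschitz distance between laws. Constants $C,c>0$ do not depend on $N$.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, $\operatorname{Var}U_N+\operatorname{Var}V_N\to0$. Moreover $v_N:=\mathbb ET_N^2=\mathbb E(U_N+V_N)$ is bounded, and*
$$
d_{\rm BL}\big(T_N,\ N(0,v_N)\big)\to0 .
$$

Thus every limit $(P_1,P_2)$ in (1.2) is deterministic. The theorem follows from the next two results. The first places no condition on the spin law.

**Theorem 2.2.** *Under Assumption 2.1,*
$$
\operatorname{Var}U_N+\operatorname{Var}V_N\le C\,\frac{\operatorname{Var}H+N}{N^2}.
$$

This fails for antiferromagnets. The two phases in the example of [8] have equal energy by symmetry.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, every subsequential limit of*
$$
F_N(\theta)=\frac1N\log\int e^{\theta H}\,d\varrho^{\otimes N}
$$
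*is continuously differentiable on $(0,\infty)$. For each $\varepsilon>0$ there is $c>0$ such that $\mathbb P_N(|H-\mathbb EH|>\varepsilon N)\le e^{-cN}$ for all large $N$.*

Some condition on $\varrho$ is necessary.

**Theorem 2.4.** *Suppose $\Xi''''(0)>0$, and let $g(x)=x$. There are models satisfying Assumption 2.1 with $B=0$, and weights $c_i\in\{0,\pm1\}$, such that along a subsequence $T_N$ converges to a non-Gaussian scale mixture and $F_N$ converges to a non-differentiable function.*

**Remark 2.1** (Where the difficulty lies). If the $B_i$ are bounded away from zero, the GHS and FKG inequalities already give $\operatorname{Var}H=O(N)$. By convexity, a limit of $F_N$ is always differentiable outside a countable set. Theorem 2.3 removes that set when the fields are zero, small or inhomogeneous. The mixture in Theorem 2.4 sits at exactly such an exceptional temperature.

**Remark 2.2** (Parity). If $g$ is neither even nor odd, its conditional variance can differ between a phase and its mirror image. Our restriction on $g$ excludes this source of mixtures. It allows $g(x)=x$, which is the choice made in the applications of [8].

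## 3. Unstudentized limits for the maximum pseudolikelihood estimator

The maximum pseudolikelihood estimator $\hat\vartheta$ maximizes $\sum_i(\sigma_iy_i-\Xi(y_i))$ over the parameter $\vartheta$ that enters the local fields. We consider two settings.

- (a) $J$ is known and $B_i=x_i^\top\vartheta$, with bounded deterministic covariates of fixed dimension. This is the setting in which [8, Proposition 5.2] finds a mixture.
- (b) $B=0$ and $J=\vartheta A_N$, with $A_N$ known and $\vartheta>0$. Here we put $x_i=(A_N\sigma)_i$.

At the true parameter, define
$$
S_N=\frac1{\sqrt N}\sum_ix_i(\sigma_i-\Xi'(y_i)),\qquad \mathcal A_N=\frac1N\sum_i\mathbb E[x_ix_i^\top\Xi''(y_i)],\qquad \mathcal B_N=\mathbb E\,S_NS_N^\top .
$$

**Proposition 3.1.** *Suppose Assumptions 2.1 and 2.2 hold at the true parameter, and $\liminf\lambda_{\min}(\mathcal A_N)>0$. Then $\hat\vartheta$ exists with probability tending to one, and*
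$$
d_{\rm BL}\Big(\sqrt N(\hat\vartheta-\vartheta),\ N(0,\mathcal A_N^{-1}\mathcal B_N\mathcal A_N^{-1})\Big)\to0 .
$$

No graph limit, mean-field condition or unique variational optimizer is required.

## 4. How to verify Assumption 2.2?

For $0<p\le1$ let
$$
\varrho^{(p)}=(1-p)\delta_0+\tfrac p2(\delta_{-1}+\delta_1).
$$

**Proposition 4.1.** *Assumption 2.2 holds for:*

*(a) $\varrho^{(p)}$ with $p>1/3$, including the Rademacher law;*

*(b) every density $e^{-V}$ on $[-1,1]$ with $V\in C^3[-1,1]$ even and $V'''\ge0$ on $[0,1]$, including the uniform law;*

*(c) every even law whose density with respect to a law satisfying Assumption 2.2 is sufficiently close to $1$ in the supremum norm.*

The non-strict inequality for laws of types (a) and (b) goes back to [9, 10]. We record two facts for later use.

First, changing the signs of $\omega_1$ and $\omega_2$ corresponds to $s\mapsto(s_2,s_1,-s_4,-s_3)$. Hence a signed measure that is invariant under permutations and sign changes of $s$ is invariant under even sign changes of $\omega$. It integrates $\omega^n$ to zero unless all entries of $n$ have the same parity.

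Second, let $\rho_j$ be the uniform law on the vectors in $\{0,\pm1\}^4$ with exactly $j$ nonzero entries. Direct computation gives the following table.

| Law | Moduli of the $\omega_k$, up to order | Sign of $\omega_1\omega_2\omega_3\omega_4$ |
|---|---|---|
| $\rho_1$ | $(\frac12,\frac12,\frac12,\frac12)$ | $-$ |
| $\rho_2$ | $(1,1,0,0)$ | $0$ |
| $\rho_3$ | $(\frac32,\frac12,\frac12,\frac12)$ | $+$ |
| $\rho_4$ | $(1,1,1,1)$ or $(2,0,0,0)$, each with probability $\frac12$ | $+$ or $0$, respectively |

## 5. Main applications

### 5.1 The Blume–Capel model on arbitrary networks

Model (1.1) with $\varrho=\varrho^{(p)}$ is the Blume–Capel model. Its fourth cumulant is $p(1-3p)$. The results above therefore give the following.

**Corollary 5.1.** *If $p>1/3$, no sequence of Blume–Capel models satisfying Assumption 2.1 has latent heat or a non-degenerate mixture in (1.2). If $p<1/3$, some sequence has both.*

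The value $1/3$ is the classical mean-field tricritical point [5]. So no choice of interaction matrix in this class extends the first-order region beyond its mean-field boundary. For $1/3<p<1/2$, the transform $1-p+p\cosh z$ has zeros off the imaginary axis. To our knowledge, absence of latent heat in this range was not known even on $\mathbb Z^3$.

### 5.2 Continuity of the transition on lattices

Consider the nearest-neighbor model on $\mathbb Z^d$ with coupling $\beta$ and field $h$, and let $f(\beta,h)$ be its limiting log-partition function per site. Put $m^*(\beta)=\partial_hf(\beta,0+)$ and $\beta_c=\inf\{\beta:m^*(\beta)>0\}\in(0,\infty)$.

**Theorem 5.2.** *If $d\ge3$ and $\varrho$ satisfies Assumption 2.2, then $m^*(\beta_c)=0$.*

For Rademacher spins this is the theorem of [1], here obtained without random currents. With the Blume–Capel site weight written as $e^{\Delta s^2}$, it extends the range $\Delta\ge-\log2$ of the reduction in [14] to $\Delta>-\log4$.

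## 6. Discussion and proof overview

Let $Z(h)$ be the partition function after adding a uniform field $h\ge0$. An integrated form of the GHS inequality reads
$$
Z(3h)\,Z(h)^3\le Z(2h)^3\,Z(0). \tag{6.1}
$$
If two phases coexist at $h=0$, a small field selects the more magnetized one. The two sides of (6.1) then agree to first order in $h$, and there is no contradiction. We obtain one by making the four replicas in (6.1) compete.

**Road map.**

1. **Repulsion between replicas.** Assumption 2.2 leaves room to perturb the joint single-site law of the four replicas without losing (6.1). We use this room to penalize each site at which two replicas are above the least ordered phase.
2. **Counting.** Let $m_+$ be the largest magnetization of any phase, and $m_-$ the largest among the least ordered phases. Only one replica can now attain $m_+$. Per site, the logarithm of the left side gains $(3m_++3m_-)h$, and that of the right side gains at most $(2m_++4m_-)h$. Hence $m_-=m_+$.
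3. **Arbitrary geometry.** Phases are replaced by laws of small relative entropy. The favored replica may vary from site to site, and Griffiths' second inequality shows that this variation gains nothing.
4. **From magnetization to energy.** The equality $m_-=m_+$ and the FKG inequality exclude a jump in the energy.
5. **From energy to $U_N$ and $V_N$.** A correlation inequality for even functions bounds the variances of $NU_N$ and $NV_N$ by that of $H$.

Two limitations remain. The proof of Theorem 2.3 uses compactness and gives no explicit rate. We also do not decide the laws with $\Xi''''(0)\le0$ that violate Assumption 2.2, among them $\varrho^{(1/3)}$.

## Appendix A. Preliminaries: correlation inequalities

Fix $\eta\in[0,1)$ and a measure $\varrho_0$ as follows.

- If $\varrho$ is Rademacher, take $\eta=0$ and $\varrho_0=e^{-\kappa/2}\delta_0$.
- Otherwise choose $\eta$ with $\varrho([-\eta,\eta])>0$, and let $\varrho_0$ be the restriction of $\varrho$ to $[-\eta,\eta]$.

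Write $\hat\nu(y)=\int e^{ys}\nu(ds)$. In both cases $\hat\varrho_0\le\hat\varrho$.

In this appendix site $i$ carries the measure $\varrho+b_i\varrho_0$, with $b_i\in[0,1]$. We call an increase of $b_i$ a *dilution*. Assumption 2.2 is not used here, and the row sums may be bounded by any constant.

Add a Rademacher spin $\sigma_0$ with $J_{0i}=B_i$, and remove the fields. An even function of the $N+1$ spins has the same law as its restriction to $\sigma_0=1$ has in the original model. In this form $y_i=\sum_{j\ge0}J_{ij}\sigma_j$. Both $H$ and the magnetization $M=\sigma_0\sum_{i\ge1}\sigma_i$ become quadratic forms. For polynomials, $P\preceq Q$ means that $Q-P$ has nonnegative coefficients.

We use the duplication of [13]. Let $\sigma'$ be an independent copy of $\sigma$, and put
$$
\xi=\frac{\sigma+\sigma'}2,\qquad\zeta=\frac{\sigma-\sigma'}2,\qquad\tilde F=F(\sigma)-F(\sigma').
$$
Then $\operatorname{Cov}(F,G)=\frac12\mathbb E\tilde F\tilde G$. Let $\epsilon,\epsilon'$ be the sign vectors of $\xi,\zeta$, with a fair sign assigned to each zero coordinate. Given the moduli of all coordinates, $\epsilon$ and $\epsilon'$ are independent zero-field $\pm1$ ferromagnets, with couplings $2J_{ij}|\xi_i\xi_j|$ and $2J_{ij}|\zeta_i\zeta_j|$. Griffiths' first inequality for these two models gives:

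- **(G1)** Every absolutely convergent power series in $(\xi,\zeta)$ with nonnegative coefficients has nonnegative mean.
- **(G2)** Any two functions among the polynomials $P\succeq0$ and the indicators $1\{|\sigma_i|>\eta\}$ are nonnegatively correlated.

For the indicators in (G2), note that $|\sigma_i|-|\sigma_i'|$ has the sign of $\xi_i\zeta_i$.

Let $\mathcal C$ be the cone of $C^2$ functions $\Phi$ on $\{|\xi_i|+|\zeta_i|\le1\ \forall i\}$ that are odd in $\xi$, odd in $\zeta$, and satisfy $\partial_{\xi_i}\partial_{\zeta_j}\Phi\ge0$ for all $i,j$. The next lemma is a second-order analogue of Newman's covariance comparison [19].

**Lemma A.1.** *If $\Phi,\Psi\in\mathcal C$, then $\mathbb E\,\Phi\Psi\ge0$. Consequently, if $F,F^*$ are even and $|\partial_i\partial_jF|\le\partial_i\partial_jF^*$ on the cube for all $i,j$, then $\operatorname{Var}F\le\operatorname{Var}F^*$.*

*Proof.* Condition on the moduli. For a function $f$ of $\epsilon$, set
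$$
\nabla_jf=\mathbb E[f\mid\epsilon_{<j},\epsilon_j=1]-\mathbb E[f\mid\epsilon_{<j},\epsilon_j=-1].
$$
By the FKG inequality [11], $\nabla_jf\ge0$ when $f$ is increasing. Both $\Phi$ and $\Psi$ have mean zero in $\epsilon$, so orthogonality of martingale increments gives
$$
\mathbb E\,\Phi\Psi=\tfrac14\sum_j\mathbb E\big[\operatorname{Var}(\epsilon_j\mid\epsilon_{<j})\,\nabla_j\Phi\,\nabla_j\Psi\big].
$$
Every upward increment of $\Phi$ in $\epsilon'$ is increasing in $\epsilon$. Hence $\nabla_j\Phi$ is increasing in $\epsilon'$. It is also odd in $\epsilon'$, and the same holds for $\nabla_j\Psi$. By FKG in $\epsilon'$, each summand is nonnegative.

For the second claim, $\tilde F^*\pm\tilde F\in\mathcal C$. Hence $\operatorname{Cov}(F^*+F,F^*-F)\ge0$. ∎

**Lemma A.2.** *Fix $i\ge1$. Let $\ell\succeq0$ be a linear form whose coefficients sum to at most $1$. Let $G\succeq0$ be a quadratic form in which the coefficients of the monomials containing $\sigma_i$ sum to at most $1$. Then*

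*(a) $\operatorname{Cov}(\sigma_i^2,G)\le C\operatorname{Cov}(\sigma_iy_i,G)+C$;*

*(b) $\operatorname{Cov}(y_i\ell,G)\le C\operatorname{Cov}(\sigma_i\ell+\sigma_iy_i,G)+C$;*

*(c) $\operatorname{Cov}(\sigma_iy_i,G)\le-C\,\partial_{b_i}\mathbb EG+C$.*

*Proof.* Deleting from $G$ the monomials containing $\sigma_i$ changes every term by $O(1)$. By (G2), the $\sigma_i$ term of $\ell$ can be absorbed in the right side of (b). So assume that neither $G$ nor $\ell$ involves $\sigma_i$.

Let $\mathbb E'$ refer to the duplicated model with site $i$ deleted, and let $\nu=\varrho+b_i\varrho_0$. Put $X=\sum_jJ_{ij}\xi_j$, $Y=\sum_jJ_{ij}\zeta_j$ and
$$
\Theta(X,Y)=\iint e^{2X\xi_i+2Y\zeta_i}\,\nu(d\sigma_i)\nu(d\sigma_i').
$$
This entire function is even in each variable and has nonnegative coefficients. Its coefficients of $X^2$ and $Y^2$ are bounded below.

Integrating out site $i$ gives $\operatorname{Cov}(f,G)=w\,\mathbb E'[\Phi_f\tilde G]$. Here $w=\frac12(\mathbb E'\hat\nu(y_i))^{-2}$ is bounded above and below, and
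$$
\begin{aligned}
\Phi_{\sigma_i^2}&=\Theta_{XY},&\Phi_{\sigma_iy_i}&=Y\Theta_X+X\Theta_Y,\\
\Phi_{\sigma_i\ell}&=\ell(\zeta)\Theta_X+\ell(\xi)\Theta_Y,\quad&\Phi_{y_i\ell}&=2\big(X\ell(\zeta)+Y\ell(\xi)\big)\Theta .
\end{aligned}
$$
Let $a=\mathbb E'[XY\tilde G]$ and $a'=\mathbb E'[(X\ell(\zeta)+Y\ell(\xi))\tilde G]$. Keeping only the lowest-order terms and using (G1),
$$
\operatorname{Cov}(\sigma_iy_i,G)\ge ca,\qquad\operatorname{Cov}(\sigma_i\ell,G)\ge ca'.
$$
For large $C$, the chain rule shows that $\mathcal C$ contains
$$
CXY-\Phi_{\sigma_i^2},\qquad CXY-\Phi_{\sigma_iy_i},\qquad C\big(XY+X\ell(\zeta)+Y\ell(\xi)\big)-\Phi_{y_i\ell}.
$$
It also contains $\tilde G$. By Lemma A.1,
$$
\operatorname{Cov}(\sigma_i^2,G)\le Ca,\qquad\operatorname{Cov}(\sigma_iy_i,G)\le Ca,\qquad\operatorname{Cov}(y_i\ell,G)\le C(a+a').
$$
This proves (a) and (b).

For (c), differentiate $\mathbb EG=\mathbb E'[G\hat\nu(y_i)]/\mathbb E'\hat\nu(y_i)$. This gives $-\partial_{b_i}\mathbb EG=w\,\mathbb E'[\Psi\tilde G]$, where
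$$
\begin{aligned}
\Psi&=\hat\varrho(X+Y)\hat\varrho_0(X-Y)-\hat\varrho_0(X+Y)\hat\varrho(X-Y)\\
&=2\iint_{|s|>\eta}\sinh((s+s')X)\sinh((s-s')Y)\,\varrho(ds)\varrho_0(ds').
\end{aligned}
$$
Here $|s|>|s'|$. So all coefficients of $\Psi$ are nonnegative, and that of $XY$ is positive. By (G1), $-\partial_{b_i}\mathbb EG\ge ca$. ∎

With sums and matrix products over $1\le i\le N$, define
$$
Q_0=\sum_i\sigma_i^2,\qquad Q_1=\sum_i\sigma_iy_i,\qquad Q_{r+2}=y^\top J^ry\quad(r\ge0).
$$

**Lemma A.3.** *If $G$ satisfies the hypothesis of Lemma A.2 for every $i\ge1$, then*
$$
\operatorname{Cov}(Q_r,G)\le C_r(\operatorname{Cov}(H,G)+N).
$$
*Consequently $\operatorname{Var}Q_r\le C_r(\operatorname{Var}H+N)$.*

*Proof.* The case $r=1$ follows from $Q_1\preceq2H$, and the case $r=0$ from Lemma A.2(a). Next apply Lemma A.2(b) with $\ell$ a fixed multiple of $(J^ry)_i$, and sum over $i$. Since $\sigma^\top J^ry\preceq Q_{r+1}$,
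$$
\operatorname{Cov}(Q_{r+2},G)\le C_r\operatorname{Cov}(Q_{r+1}+Q_1,G)+C_rN.
$$
Induction gives the first claim. For the second, take $G$ to be a fixed multiple of $Q_r$ and use the Cauchy–Schwarz inequality. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 2.3

In this subsection $\sigma_0=1$. For $u\in[0,1]$ define a signed measure on $[-1,1]^4$ by
$$
\nu_{u,\lambda}=\varrho^{\otimes4}-\lambda\sum_{k<l}\nu^{kl}_u .
$$
Here $\nu_u^{kl}$ is the product measure with factor $u\varrho-\varrho_0$ in positions $k,l$ and factor $\varrho$ in the other two. For $u\in[0,1]^N$, set
$$
\mathcal Z(h_1,\dots,h_4)=\int\exp\Big(\sum_{k=1}^4\big[H(\sigma^k)+h_kM(\sigma^k)\big]\Big)\prod_i\nu_{u_i,\lambda}(d\sigma_i^1\cdots d\sigma_i^4).
$$

**Lemma B.1** (GHS with repulsion). *There is $\lambda_0>0$ such that, for all $0\le\lambda\le\lambda_0$, all $u\in[0,1]^N$ and all $h\ge0$,*
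$$
\mathcal Z(3h,h,h,h)\le\mathcal Z(2h,2h,2h,0).
$$

*Proof.* We first show that $\int\omega^n\,d\nu_{u,\lambda}\ge0$ for every $n$. By Section 4, we may assume that the entries of $n$ have the same parity.

If $\varrho$ is not Rademacher, $\nu_{u,\lambda}$ has a density within $6\lambda$ of $1$ with respect to $\varrho^{\otimes4}$. So $\lambda_0=1/(6C_\varrho)$ works. If $\varrho$ is Rademacher, put $a=e^{-\kappa/2}$. Then
$$
\nu_{u,\lambda}=(1-6\lambda u^2)\rho_4+12\lambda ua\,\rho_3-6\lambda a^2\rho_2 .
$$
The table in Section 4 gives $\rho_4(\omega^n)\ge\frac12$, $\rho_3(\omega^n)\ge0$ and $\rho_2(\omega^n)\le1$. So $\lambda_0=1/18$ works.

Now substitute $\sigma^4\mapsto-\sigma^4$ and apply $O$ at each site, writing $\omega_i\in\mathbb R^4$ for the result. The exponent becomes
$$
\frac12\sum_{i,j}J_{ij}\,\omega_i\cdot\omega_j+\sum_i(\pm h,\ h,\ h,\ 2B_i+3h)\cdot\omega_i .
$$
The sign is $+$ for the fields $(2h,2h,2h,0)$ and $-$ for $(3h,h,h,h)$. Expand the exponential. With the plus sign every term has a nonnegative integral. The minus sign only changes the signs of some terms. ∎

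The next lemma is a variant of the pinning lemma of [18, 20]. We write $D(\cdot\|\cdot)$ for relative entropy.

**Lemma B.2.** *Let $\mu$ be a probability measure carrying variables $\chi_1,\dots,\chi_N\in\{0,1\}$. Let $D(\Pi\|\mu^{\otimes4})\le D_0$, and let $n\ge1$ be an integer. There is a set $S$ with $|S|<n$ such that the conditional law $\Pi'$ of $\Pi$ given $(\chi_i^k)_{i\in S,\,k\le4}$ satisfies*
$$
\mathbb E_\Pi D(\Pi'\|\mu^{\otimes4})\le D_0+4n\log2,\qquad\frac1N\sum_i\mathbb E_\Pi\big|\operatorname{Cov}_{\Pi'}(\chi_i^k,\chi_i^l)\big|\le3\sqrt{D_0/n}\quad(k\ne l).
$$

*Proof.* Choose $n$ independent uniform sites, and reveal the four variables at each in turn. By the chain rule, some step contributes at most $D_0/n$ to the relative entropy on average. Fix a set $S$ of previously chosen sites for which this holds. The conditional laws of $(\chi_i^1,\dots,\chi_i^4)$ under $\Pi$ and $\mu^{\otimes4}$ then have relative entropy at most $D_0/n$, on average over $i$ and the revealed values.

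The second of these conditional laws is a product measure. So Pinsker's inequality gives the covariance bound. Conditioning raises the mean relative entropy by the entropy of the revealed variables, which is at most $4n\log2$. ∎

*Proof of Theorem 2.3.* After rescaling $H$, it suffices to prove differentiability at $\theta=1$.

**Step 1: dilution as an exponential tilt.** Let $Z(b,h)$ be the partition function with site measures $\varrho+b_i\varrho_0$ and fields $B_i+h$.

The matrix $J+\kappa I$ is positive semidefinite. For $\mathsf G\sim N(B,J+\kappa I)$,
$$
e^{H(\sigma)}=\mathbb E\prod_ie^{\mathsf G_i\sigma_i-\kappa\sigma_i^2/2}.
$$
Write $\check\nu(y)=\int e^{ys-\kappa s^2/2}\nu(ds)$ and $R=\check\varrho_0/\check\varrho$. Then $0\le R\le1$ and $|R'|\le2$.

Reweight the law of $\mathsf G$ by $Z^{-1}\prod_i\check\varrho(\mathsf G_i)$. Given $\mathsf G$, draw all the following variables independently: $\sigma_i$ with law proportional to $e^{\mathsf G_is-\kappa s^2/2}\varrho(ds)$, and $\chi_i\sim\text{Bernoulli}(R(\mathsf G_i))$. Let $\mu$ be the law of $(\sigma,\chi)$, and define
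$$
\Lambda(b,h)=\frac1N\log\mu\big(e^{b\cdot\chi+hM}\big).
$$
Under the reweighted law,
$$
\frac{Z(b,h)}Z=\mathbb E\prod_i\frac{\check\varrho(\mathsf G_i+h)}{\check\varrho(\mathsf G_i)}\big(1+b_iR(\mathsf G_i+h)\big).
$$
The same formula with last factor $1+(e^{b_i}-1)R(\mathsf G_i)$ equals $e^{N\Lambda(b,h)}$. Therefore
$$
\Big|\Lambda(b,h)-\frac1N\log\frac{Z(b,h)}Z\Big|\le C\tau^2\qquad(0\le b_i,h\le\tau\le1). \tag{B.1}
$$

For four replicas, put $M^k=M(\sigma^k)$ and
$$
W=\sum_i\sum_{k<l}(u_i-\chi_i^k)(u_i-\chi_i^l),\qquad\mathcal P(h_1,\dots,h_4)=\frac1N\log\mu^{\otimes4}\big(e^{-\lambda W+\sum_kh_kM^k}\big).
$$
In the corresponding formula for $\mathcal Z/Z^4$, the last factor at site $i$ is
$$
1-\lambda\sum_{k<l}\big(u_i-R(\mathsf G_i^k+h_k)\big)\big(u_i-R(\mathsf G_i^l+h_l)\big).
$$
It differs by $O(\lambda^2+\lambda\max_kh_k)$ from the last factor in the formula for $e^{N\mathcal P}$. For small $\lambda$, Lemma B.1 thus gives
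$$
\mathcal P(3h,h,h,h)\le\mathcal P(2h,2h,2h,0)+C(\lambda^2+\lambda h). \tag{B.2}
$$

**Step 2: choice of scales.** Suppose $F_N\to F$ along a subsequence. Pass to a further subsequence on which the convex Lipschitz functions $(a,a')\mapsto\Lambda(a\mathbf 1,a')$ converge locally uniformly to a function $\psi$.

From now on $h=h_N\to0$. We choose it so slowly that $h^2$ exceeds $1/N$, the error $|F_N-F|$ on $[\frac12,2]$, and the error $|\Lambda-\psi|$ on the unit disc. Put $\delta=h^{1/4}$.

Let $\mathcal K$ be the subdifferential of $\psi$ at the origin, and let $\psi'(a,a')=\max_{(u,m)\in\mathcal K}(au+a'm)$ be the directional derivative. For fixed $a,a'$,
$$
\Lambda(\tau a\mathbf 1,\tau a')=\tau\big(\psi'(a,a')+o(1)\big),\qquad\tau\in\{h,\delta\}. \tag{B.3}
$$
Define
$$
u_*=\psi'(1,0),\qquad m_+=\psi'(0,1),\qquad m_-=\max\{m:(u_*,m)\in\mathcal K\}.
$$
Since $\mathcal K$ is compact, $\psi'(L,1)-Lu_*\to m_-$ as $L\to\infty$. Steps 3 to 5 prove that $m_-=m_+$.

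**Step 3: the profile $u$.** By (G2), $\partial_{b_i}\partial_{b_j}\log Z(b,h')\ge0$ for $i\ne j$ and $h'\ge0$. Thus $\log Z$ is supermodular in $b$. Also $\partial_{b_i}\log Z\in[0,1]$. Since $Z$ is affine in $b_i$, this derivative is $1$-Lipschitz in $b_i$.

Set $u_i=\partial_{b_i}\log Z(\delta\mathbf 1,0)$ and $\bar u=N^{-1}\sum_iu_i$. Then $\partial_{b_i}\log Z(b,0)$ is at most $u_i+\delta$ on $[0,\delta]^N$, and at least $u_i-\delta$ on $[\delta,2\delta]^N$. By (B.1), for every set $A$ of sites,
$$
\Lambda(\delta\mathbf 1_A,0)\le\frac\delta N\sum_{i\in A}u_i+C\delta^2,\qquad\Lambda(2\delta\mathbf 1,0)-\Lambda(\delta\mathbf 1,0)\ge\delta\bar u-C\delta^2 .
$$
Together with (B.3), these show that $\bar u\to u_*$.

Recall the entropy inequality $\pi(f)\le\log\mu(e^f)+D(\pi\|\mu)$. Apply it to $f=\delta\sum_{i\in A}\chi_i$ with $A=\{i:\pi(\chi_i)>u_i\}$. For every law $\pi$ we obtain
$$
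\sum_i(\pi(\chi_i)-u_i)_+\le CN\delta+D(\pi\|\mu)/\delta. \tag{B.4}
$$
We use this $u$ in $W$, and take $\lambda=Kh$ with $K$ fixed.

**Step 4: lower bound for the left side of (B.2).** Let $v=(u_*,m_-)\in\mathcal K$. Let $z=(z_1,z_2)$ minimize
$$
\Lambda(z_1\mathbf 1,z_2)-v\cdot z+|z|^2/(2h)
$$
over the unit disc. The value at $0$ is $0$, and $\Lambda-v\cdot z\ge-h^2$ on the disc. Hence $|z|^2\le2h^3$. So $z$ is an interior point, and the gradient of $\Lambda(z_1\mathbf 1,z_2)$ there is $v-z/h\to v$.

Let $\pi^-$ be $\mu$ tilted by $e^{z_1\sum_i\chi_i+z_2M}$. We have shown that
$$
D(\pi^-\|\mu)\le CN|z|=o(Nh),\qquad\frac1N\sum_i\pi^-(\chi_i)\to u_*,\qquad\frac{\pi^-(M)}N\to m_- .
$$
By (B.4) and $\bar u\to u_*$, it follows that $\sum_i|u_i-\pi^-(\chi_i)|=o(N)$.

Let $\pi^+$ be $\mu$ tilted by $e^{3hM}$. Under $\pi^+\otimes(\pi^-)^{\otimes3}$, every pair of replicas contains one with law $\pi^-$. So $W$ has mean $o(N)$. The entropy inequality and (B.3) give
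$$
\mathcal P(3h,h,h,h)\ge h\,\big(3m_++3m_--o(1)\big). \tag{B.5}
$$

**Step 5: upper bound for the right side of (B.2).** Let $\Pi$ be $\mu^{\otimes4}$ tilted by the exponent in $\mathcal P(2h,2h,2h,0)$. Then $D(\Pi\|\mu^{\otimes4})\le C_KNh$ and
$$
\mathcal P(2h,2h,2h,0)\le\frac hN\,\Pi\big(2(M^1+M^2+M^3)-KW\big). \tag{B.6}
$$
Apply Lemma B.2 with $n=\lceil N\sqrt h\rceil$. The random quantity $D'=D(\Pi'\|\mu^{\otimes4})$ satisfies $\mathbb E_\Pi D'/\delta=o(N)$. It also bounds the relative entropy of each marginal of $\Pi'$ with respect to $\mu$. Below, $\mathrm{err}$ denotes terms with $\mathbb E_\Pi|\mathrm{err}|=o(N)$ when $K$ and $L$ are fixed.

Put $a_i^k=(u_i-\Pi'(\chi_i^k))_+$. At each site choose a replica $k\in\{1,2,3\}$ that maximizes $a_i^k$. For $k\le3$, let $A_k$ be the set of sites at which $k$ is not chosen. Each site lies in exactly two of $A_1,A_2,A_3$.

Lemma B.2 controls the covariances of the $\chi_i^k$, and (B.4) controls the negative parts of $u_i-\Pi'(\chi_i^k)$. Hence
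$$
\Pi'(W)\ge\sum_i\sum_{k<l}a_i^ka_i^l-\mathrm{err}\ge\sum_{k\le3}\sum_{i\in A_k}(a_i^k)^2-\mathrm{err}. \tag{B.7}
$$

Fix $L>0$. The entropy inequality gives
$$
\Pi'(M^k)+L\sum_{i\in A_k}(u_i-a_i^k)\le\frac N\delta\Lambda(L\delta\mathbf 1_{A_k},\delta)+\frac{D'}\delta .
$$
The union $A_1\cup A_2$ contains all sites, and $A_1\cap A_2$ is the complement of $A_3$. Two applications of supermodularity, together with (B.1), yield
$$
\sum_{k\le3}\Lambda(L\delta\mathbf 1_{A_k},\delta)\le2\Lambda(L\delta\mathbf 1,\delta)+\Lambda(0,\delta)+C_L\delta^2 .
$$
By (B.3) and $\bar u\to u_*$, we conclude that
$$
\sum_{k\le3}\Pi'(M^k)\le N\big[m_++2(\psi'(L,1)-Lu_*)\big]+L\sum_{k\le3}\sum_{i\in A_k}a_i^k+\mathrm{err}. \tag{B.8}
$$

Insert (B.7) and (B.8) in (B.6), and use $2La-Ka^2\le L^2/K$. This gives
$$
\mathcal P(2h,2h,2h,0)\le h\big[2m_++4(\psi'(L,1)-Lu_*)+2L^2/K+o(1)\big].
$$
Combine this with (B.2) and (B.5), and divide by $h$. Let $N\to\infty$, then $K\to\infty$, then $L\to\infty$. We obtain $3m_++3m_-\le2m_++4m_-$, so $m_-=m_+$.

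**Step 6: the energy does not jump.** Multiply $H$ by $\theta$, dilute every site by $b$, and add a field $h'$. Let $m(\theta,b,h')$ be the mean of $M/N$ in this model.

Since $(u_*,m_+)\in\mathcal K$, we have $\psi'(K,1)-\psi'(K,0)=m_+$ for every $K\ge0$. Convexity in the field, (B.1) and (B.3) give
$$
m(1,Kh,h)\ge m_+-o(1)\qquad\text{for every fixed }K.
$$
By (G2) and Lemma A.2(c) with $G=M$, for $\theta\in[\frac12,2]$ and $b,h'\in[0,1]$,
$$
0\le\partial_\theta m\le-C_1\partial_bm+C_1 .
$$
Integrate along the segment from $(\theta,b)=(1,C_1Kh)$ to $(1-Kh,0)$. This gives
$$
m(1-Kh,0,h)\ge m_+-o(1).
$$

Let $\mathcal F(\theta,h')$ be the log-partition function per site at $b=0$. It is $\kappa$-Lipschitz in $\theta$ and $1$-Lipschitz in $h'$. By convexity in the field,
$$
m(1+Kh,0,2h)\le\frac{\Lambda(0,\delta)+O(h)}{\delta-2h}=m_++o(1).
$$
Since $m$ increases in $\theta$, the last two displays imply that $\partial_{h'}^2\mathcal F$ has integral $o(h)$ over the rectangle $[1-Kh,1+Kh]\times[h,2h]$.

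Both functions $\kappa M\pm H$ are increasing in $\sigma$. By FKG, $\operatorname{Var}H\le\kappa^2\operatorname{Var}M$, that is, $\partial_\theta^2\mathcal F\le\kappa^2\partial_{h'}^2\mathcal F$. So for some $h'\in[h,2h]$, the derivative $\partial_\theta\mathcal F(\cdot,h')$ increases by $o(1)$ across $[1-Kh,1+Kh]$. Consequently
$$
\mathcal F(1+Kh,h')+\mathcal F(1-Kh,h')-2\mathcal F(1,h')=o(h).
$$
Replacing $h'$ by $0$ changes the left side by at most $8h$. Replacing $F_N=\mathcal F(\cdot,0)$ by $F$ changes it by at most $4h^2$. Hence
$$
Kh\,\big(F'(1+)-F'(1-)\big)\le8h+o(h).
$$
As $K$ is arbitrary, $F$ is differentiable at $1$. A differentiable convex function is continuously differentiable.

Finally, every subsequence has a further subsequence on which $F_N$ converges to some $F$. Along it, $\mathbb EH/N\to F'(1)$, and Chernoff's bound gives exponential concentration. This proves the last claim. ∎

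### B.2 Proofs of Theorems 2.2 and 2.1

**Lemma B.3.** *Let*
$$
F=\sum_if_i(\sigma_i,y_i)+\sum_{i,j}J_{ij}f_{ij}(\sigma_i,y_i,\sigma_j,y_j),
$$
*where the $f_i$ and $f_{ij}$ are even and have uniformly bounded second derivatives on the range of their arguments. Under Assumption 2.1, $\operatorname{Var}F\le C(\operatorname{Var}H+N)$.*

*Proof.* Work with the spin $\sigma_0$ of Appendix A. By the chain rule, Lemma A.1 applies with
$$
F^*=C\sum_i(\sigma_i+y_i)^2+C\sum_{i,j}J_{ij}(\sigma_i+y_i+\sigma_j+y_j)^2 .
$$
We have $0\preceq F^*\preceq C(Q_0+Q_1+Q_2+Q_3)$. Now use (G2) and Lemma A.3. ∎

Let $\gamma(s,y)$ be a $C^3$ function that is even or odd. Suppose that $\gamma_i=\gamma(\sigma_i,y_i)$ has mean zero given the other spins. Put $S=N^{-1/2}\sum_ic_i\gamma_i$, and let $S^i$ be its value with $\sigma_i$ replaced by $0$. Then $|S-S^i|\le CN^{-1/2}$. Define the bounded variable
$$
\Gamma=N^{-1/2}\sum_ic_i\gamma_i(S-S^i).
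$$
Expanding $S-S^i$,
$$
N\Gamma=\sum_ic_i^2\gamma_i\big(\gamma_i-\gamma(0,y_i)\big)+\sum_{i,j}J_{ij}c_ic_j\,\gamma_i\,\sigma_i\int_0^1\partial_y\gamma(\sigma_j,y_j-rJ_{ij}\sigma_i)\,dr. \tag{B.9}
$$
Both sums have the form in Lemma B.3.

*Proof of Theorem 2.2.* We have $t_i=t(y_i)$ for a smooth function $t$ with the parity of $g$. So $NU_N$ has the form in Lemma B.3. For $\gamma(s,y)=g(s)-t(y)$, the second sum in (B.9) is $NV_N$. ∎

*Proof of Theorem 2.1.* Theorem 2.3 and $|H|\le\kappa N$ give $\operatorname{Var}H=o(N^2)$. Hence the variances of $U_N$, $V_N$ and $\Gamma$ tend to zero.

Since $\mathbb E[\gamma_i\phi(S^i)]=0$ for any function $\phi$, Taylor's formula gives
$$
\big|\mathbb E[S\phi(S)]-\mathbb E[\Gamma\phi'(S)]\big|\le CN^{-1/2}\|\phi''\|_\infty. \tag{B.10}
$$
In particular $v:=\mathbb ES^2=\mathbb E\Gamma\le C$. Take $\phi(x)=e^{\mathrm iux}$. The characteristic function $\varphi$ of $S$ then satisfies $\varphi'(u)=-vu\varphi(u)+o(1)$, locally uniformly in $u$. Thus $\varphi(u)-e^{-vu^2/2}\to0$, and
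$$
d_{\rm BL}\big(S,N(0,\mathbb ES^2)\big)\to0. \tag{B.11}
$$
For $S=T_N$, the first sum in (B.9) has mean $N\,\mathbb EU_N$. Therefore $\mathbb ET_N^2=\mathbb E(U_N+V_N)$. ∎

### B.3 Proof of Theorem 2.4

We tune a classical first-order mean-field transition. Let $w_i=i/N$, and let $J_{ij}=\beta w_iw_j/N$ for $i\ne j$. With $\bar\sigma=N^{-1}\sum_iw_i\sigma_i$, we have $H=\beta N\bar\sigma^2/2+O(1)$.

By the Gärtner–Ellis theorem, $\bar\sigma$ satisfies a large deviation principle under $\varrho^{\otimes N}$. Its rate function $I$ is the Legendre transform of
$$
\int_0^1\Xi(wx)\,dw=\frac{vx^2}2+ax^4+O(x^6),\qquad a>0.
$$
Hence $I(r)=r^2/(2v)-ar^4/v^4+O(r^6)$. Together with $\Xi(x)\le x^2/2$, this shows that
$$
\beta_*:=\inf_{r\ne0}2I(r)/r^2\in(0,1/v).
$$
Fix $0<\beta_-<\beta_*<\beta_+<1/v$. Fix also $r_0>0$ such that $I(r)>\beta_+r^2/2$ for $0<|r|\le r_0$.

The limiting free energy is $\sup_r(\beta r^2/2-I(r))$. It vanishes for $\beta\le\beta_*$, and its right derivative at $\beta_*$ is at least $r_0^2/2$. So it is not differentiable there.

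The probability of $\{|\bar\sigma|>r_0\}$ tends to $0$ at $\beta_-$ and to $1$ at $\beta_+$. For large $N$, choose $\beta_N\in[\beta_-,\beta_+]$ at which it equals $1/2$. Jensen's inequality gives $Z\ge1$. The large deviation upper bound then gives $\mathbb P_N(\varepsilon\le|\bar\sigma|\le r_0)\to0$ for each $\varepsilon>0$.

Choose $w_0\in(0,1)$ such that $\Xi''$ is strictly increasing on $[0,w_0\beta_+]$. Let $c_i=(-1)^i1\{w_i\le w_0\}$. We have
$$
t_j^i-t_j=-J_{ij}\sigma_i\,\Xi''(\beta_Nw_j\bar\sigma)+O(N^{-2}).
$$
The alternating signs therefore give $\sum_jc_j(t_j^i-t_j)=O(1/N)$, and so $V_N\to0$.

The bound $\mathbb ES^2\le C$ from (B.10) does not use Assumption 2.2. Apply it to $\sigma_i^2$ minus its conditional mean. This gives
$$
U_N=\int_0^{w_0}\Xi''(\beta_Nw\bar\sigma)\,dw+o_P(1).
$$
Pass to a subsequence on which $\beta_N$ converges and $U_N$ converges in law to some $P_1$. Then $P_1$ equals $w_0\Xi''(0)$ with probability $1/2$ and is strictly larger otherwise. By (1.2), $T_N$ converges to $\sqrt{P_1}\,\mathsf Z$. This limit has fourth moment $3\mathbb EP_1^2>3(\mathbb EP_1)^2$, so it is not Gaussian. ∎

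## Appendix C. Proofs of applications and auxiliary results

*Proof of Proposition 3.1.* By Lemma B.3, $N^{-1}\sum_ix_ix_i^\top\Xi''(y_i)-\mathcal A_N\to0$ in probability. The increment of the log-pseudolikelihood from $\vartheta$ to $\vartheta+z/\sqrt N$ is therefore
$$
z^\top S_N-\tfrac12z^\top\mathcal A_Nz+o_P(1),
$$
uniformly for bounded $z$. It is concave in $z$, and $S_N$ is tight. So a maximizer exists with probability tending to one, and $\sqrt N(\hat\vartheta-\vartheta)=\mathcal A_N^{-1}S_N+o_P(1)$.

Apply (B.11) to linear combinations of the coordinates of $S_N$. Take $\gamma=s-\Xi'(y)$ in setting (a), and $\gamma=y(s-\Xi'(y))$ in setting (b). ∎

*Proof of Proposition 4.1.* Let $n$ have four odd entries, and write $|n|$ for their sum.

(a) We have $\varrho^{\otimes4}=\sum_j\binom4jp^j(1-p)^{4-j}\rho_j$. By the table in Section 4 and $|n|\ge4$,
$$
\mathbb E(\omega^n)_-=4p(1-p)^3\,2^{-|n|},\qquad\mathbb E(\omega^n)_+\ge\big(12p^3(1-p)+8p^4\big)2^{-|n|}.
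$$
The ratio of the first to the second is at most $(1-p)^3/(3p^2-p^3)$. This is less than $1$ exactly when $p>1/3$.

(b) For $\omega\in\mathbb R_+^4$, let $\phi^+(\omega)$ and $\phi^-(\omega)$ be the density of $\varrho^{\otimes4}$ at $O\omega$ and at $O(\omega_1,\omega_2,\omega_3,-\omega_4)$, respectively. By symmetry,
$$
\mathbb E\,\omega^n=8\int_{\mathbb R^4_+}\omega^n(\phi^+-\phi^-),\qquad\mathbb E|\omega^n|=8\int_{\mathbb R^4_+}\omega^n(\phi^++\phi^-).
$$
The support of $\phi^-$ is the simplex $\mathcal S=\{\omega\ge0:\sum_k\omega_k\le2\}$. The support of $\phi^+$ is the convex set $\mathcal D=\{\omega\ge0:|O\omega|_\infty\le1\}$, which contains $\mathcal S$.

Let $q$ be the convolution of the indicators of $[-\omega_k/2,\omega_k/2]$ for $k=1,2,3$. It is even and unimodal. On $\mathcal S$,
$$
\log\frac{\phi^+}{\phi^-}=\frac12\sum_{\epsilon\in\{\pm1\}^4}\epsilon_1\epsilon_2\epsilon_3\epsilon_4V\Big(\frac{\epsilon\cdot\omega}2\Big)=\frac12\int V'''(x)\Big[q\Big(x-\frac{\omega_4}2\Big)-q\Big(x+\frac{\omega_4}2\Big)\Big]dx\ge0,
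$$
because both factors in the integral are odd and nonnegative for $x>0$. Since $V$ is bounded,
$$
\mathbb E\,\omega^n\ge c\int_{\mathcal D\setminus\mathcal S}\omega^n,\qquad\mathbb E|\omega^n|\le C\int_{\mathcal D}\omega^n .
$$

It remains to bound $\int_{\mathcal S}\omega^n$. For $\omega\in\mathcal S$ define $\omega^*$ as follows. If every coordinate is at most $1$, put $\omega^*=(1,1,1,1)$. Otherwise exactly one coordinate $\omega_k$ exceeds $1$; keep it, and set the other three equal to $2-\omega_k$.

In both cases $\omega^*\in\mathcal D$ and $\omega^*\ge\omega$ coordinatewise. The midpoint $(\omega+\omega^*)/2$ lies in $\mathcal D$, and its coordinates sum to more than $2$ for almost every $\omega$. On each of the five pieces of $\mathcal S$, the midpoint map is affine with Jacobian at least $1/16$. Hence $\int_{\mathcal S}\omega^n\le80\int_{\mathcal D\setminus\mathcal S}\omega^n$.

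(c) Suppose the four-fold product density is within $1/(2C_\varrho)$ of $1$. Then the new mean of $\omega^n$ is at least $\mathbb E|\omega^n|/(2C_\varrho)$, and the new mean of $|\omega^n|$ is at most $2\,\mathbb E|\omega^n|$. ∎

*Proof of Theorem 5.2.* Work on tori of even side, with $N$ sites and adjacency matrix $A$. Let $P=A/(2d)$, with Fourier multiplier $\hat P$. For $r\ge1$, define
$$
q_N(\beta,h)=\frac1N\mathbb E|P^r\sigma|^2,\qquad e_N(\beta,h)=\frac1{2N}\mathbb E\,\sigma^\top A\sigma,\qquad m_N(\beta,h)=\frac1N\mathbb EM .
$$
For $\beta\in[\beta_c/2,\beta_c]$ and $h\in[0,1]$, we have $|P^r\sigma|^2\preceq C_rQ_{2r}$. Apply Lemma A.3 with $G$ a multiple of $\sigma^\top A\sigma$, and then with $G=M$. This gives
$$
\partial_\beta q_N\le C_r(\partial_\beta e_N+1)\ \text{ at }h=0,\qquad\partial_hq_N\le C_r(\partial_he_N+h\,\partial_hm_N+1).
$$
Integrate from $(\beta,0)$ to $(\beta_c,0)$, and then to $(\beta_c,h)$:
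$$
q_N(\beta_c,h)\le q_N(\beta,0)+C_r\big[e_N(\beta_c,h)-e_N(\beta,0)+h+\beta_c-\beta\big]. \tag{C.1}
$$

By Theorem 2.3, $f(\cdot,0)$ is continuously differentiable. By convexity, for every $\varepsilon>0$,
$$
\limsup_N\big[e_N(\beta_c,h)-e_N(\beta,0)\big]\le\frac{f(\beta_c+\varepsilon,h)-f(\beta_c,h)}\varepsilon-\partial_\beta f(\beta,0).
$$
So the bracket in (C.1) vanishes when $N\to\infty$ and then $h\downarrow0$, $\beta\uparrow\beta_c$.

For $h>0$, Jensen's inequality gives $\liminf_Nq_N(\beta_c,h)\ge m^*(\beta_c)^2$.

For $\beta<\beta_c$, the function $f(\beta,\cdot)$ has derivative zero at $0$. So $M/N\to0$ in probability, and the zero Fourier mode contributes $o(1)$ to $q_N(\beta,0)$. For $k\ne0$, the infrared bound [12] states that the unitary Fourier transform satisfies
$$
\mathbb E|\hat\sigma(k)|^2\le\frac1{2d\beta(1-\hat P(k))},
$$
whatever the spin law. Taking limits in (C.1),
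$$
m^*(\beta_c)^2\le\frac1{2d\beta_c}\int_{[-\pi,\pi]^d}\frac{\hat P(k)^{2r}}{1-\hat P(k)}\,\frac{dk}{(2\pi)^d}.
$$
For $d\ge3$, the right side tends to zero as $r\to\infty$ by dominated convergence. ∎
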